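# AI Forecasts for Identification and Inference with Missing Data: A Prediction Advantage in Place of an Exclusion Restriction

Claude

*Autonomous unpublished manuscript*

**Abstract.** When outcomes are missing not at random, a language model's reading of a transcript can serve as a shadow variable, provided that it is excluded from the response mechanism. This requires knowing which parts of the transcript drive response. We show that this knowledge can be replaced by a gap in predictive power. Response may depend on the outcome and on the whole transcript through an unknown member of an arbitrary class of $N$ models. Suppose that, among respondents, an AI forecast beats every ensemble of $k$ such models by a squared-error margin $\gamma$, on each subgroup that the models define. We construct a finite-sample confidence interval for the mean whose expected length is of order
$$\frac1{\sqrt{n\gamma}}+\sqrt{\frac{\log N}{kn\gamma}}+\frac{\log N}{n\gamma}.$$
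Its coverage requires no assumption on the forecast. The rate is minimax optimal, up to a factor $\sqrt{1+\gamma\log_+(k^{-1}\log N)}$ in the middle term. For a fixed small margin, root-$n$ inference is possible for all such classes exactly when $\log N=O(k)$ and $\log N=O(\sqrt n)$. If response follows an arbitrary mixture of the models, the identified set has width $O(1/\sqrt{k\gamma})$, however large the class is.

**Key words:** missing not at random; shadow variables; large language models; partial identification; minimax confidence intervals

## 1. Introduction

Customers decide whether to rate a service after they have experienced it, so those who rate differ from those who do not. Without further information the mean rating can only be bounded, and the width of the bounds is proportional to the nonresponse rate (Manski 2003). Platforms do keep a transcript of every interaction, however, and a large language model (LLM) can read it.

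Chen, Simchi-Levi, and Xiong (2026) turn this observation into a method. They view a transcript as having one part that drives response and another that is informative only about the rating. One prompt extracts covariates from the first part, and another extracts a measurement from the second. If the measurement is independent of response given the rating and the covariates, two linear programs give sharp bounds on the mean.

The difficulty lies in this exclusion restriction, which asserts that the prompts have separated the two parts correctly. It cannot be confirmed from the observed data. In the semi-synthetic study of Chen et al., where it can be tested, it is rejected for about a quarter of the prompt and model combinations. They also find a trade-off between relevance and exclusion. We therefore ask whether an AI system can resolve nonresponse when nobody knows which part of the transcript drives it.

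It can, if predicting the outcome is harder than describing the response decision and the AI is better at prediction than the response models are. Take a binary outcome, and let $\eta$ be the probability that a respondent with a given transcript is satisfied. Two models $w,w'$ for the odds of nonresponse fit the same observed distribution only if
$$\eta\,(w_1-w_1')+(1-\eta)(w_0-w_0')=0 .$$
Wherever the models differ, this equation expresses the best possible forecast $\eta$ as a simple formula in $w$ and $w'$. A forecaster who beats that formula on the respondents has shown that the two models cannot both fit. We develop this observation into a theory of identification and optimal inference.

### 1.1. Main Contributions

First, we introduce a *prediction advantage* condition that involves only the respondents' data. The response class is arbitrary. It may consist of sparse rules in unknown features, decision trees, or small networks. The forecast may be correlated with response given the outcome.

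Second, we show that the advantage produces a single measurement that corrects for all mechanisms in the class, and all their mixtures, at once (Theorem 1). Its bias bound does not depend on the size of the class.

Third, we construct a finite-sample confidence interval (Theorem 2). Pairwise comparison of response models gives length of order $\sqrt{\log N/(n\gamma)}$. We improve on this by a factor of up to $\sqrt k$, by learning the measurement sequentially. A poor forecast can lengthen the interval but cannot invalidate it.

Finally, we prove lower bounds for every term of the rate (Theorem 3). They show that the size of the ensembles that the AI beats matters separately from the margin by which it beats them. We also show that the forecast can reduce the required sample size from exponential in the transcript length to a constant.

### 1.2. Related Work

Shadow-variable methods rest on an excluded variable (d'Haultfœuille 2010, Miao and Tchetgen Tchetgen 2016). Li et al. (2023) and Chen et al. (2026) weaken the accompanying completeness condition, and Bücker (2026) studies vanishing relevance. All of them keep a designated exclusion restriction, or a sensitivity band around it. Chen et al. (2021) search for an excluded variable among candidate covariates. Our model need not imply that any variable is excluded.

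Identification by functional form goes back at least to Heckman (1979), and two papers in that tradition are closest to ours. Morikawa and Kim (2021) characterize identification of a parametric response model without an instrument and construct efficient estimators. We use the same augmented estimating function, which originates with Rotnitzky and Robins (1997). Guo et al. (2022) identify a treatment effect with invalid instruments when a machine-learned first stage is more complex than the violation. The idea of a complexity gap is theirs. Their violations lie in a linear span, possibly selected from a nested list, and are removed by projection. Projection is unavailable for our classes, whose span may contain every function. To our knowledge, the trade-off between ensemble size and interval length is new.

Our measurement is also related to universal adaptability (Kim et al. 2022), in which one predictor corrects for all selection models in a class when selection depends only on covariates. Wu et al. (2024) extend the underlying calibration conditions to tests that depend on the outcome. We give a condition under which such tests can be satisfied, and determine the resulting rates for a missing-data problem.

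The proofs use Maurey's sampling argument (Pisier 1981), pairwise tournaments (Devroye and Lugosi 2001), and a second-order analysis of exponential weights (Cesa-Bianchi et al. 2007). The lower bound of order $\log N/n$ is in the spirit of Cai and Guo (2017).

Section 2 sets up the problem, and Section 3 treats identification. Section 4 constructs the interval, Section 5 gives the lower bounds, and Section 6 concludes. The proofs are in Appendix B.

## 2. Problem Setup

Each unit has an outcome $Y\in[M]=\{1,\dots,M\}$, a response indicator $R\in\{0,1\}$, and a transcript $W$ in a measurable space $\mathcal W$. Any structured covariates are part of $W$. We observe $n$ independent copies of $(W,R,RY)$. The target is
$$\theta=\mathbb E[g(Y)]\qquad\text{for a known } g:[M]\to[0,1].$$
The mean rating is of this form after rescaling.

An AI system supplies a probability vector $F(W)$ on $[M]$. The function $F$ is fixed before the sample is drawn. For $\delta:\mathcal W\to\mathbb R^M$, write $|\delta|$ for the Euclidean norm of $\delta(W)$, and put
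$$\delta_Y=\delta_Y(W),\qquad \delta_F=\sum_yF_y(W)\,\delta_y(W).$$
Thus $\delta_F$ is the AI's forecast of $\delta_Y$, and both are bounded in absolute value by $|\delta|$. We write $\mathbb E_1[\,\cdot\,]=\mathbb E[R\,\cdot\,]$. The letters $c,C$ denote positive universal constants.

Let $w^*_y(W)=\mathbb P(R=0\mid Y=y,W)/\mathbb P(R=1\mid Y=y,W)$ be the nonresponse odds. For any odds function $w$, define the residual $r(w)=Rw_Y-(1-R)$. Then
$$\theta=\mathbb E_1[(1+w^*_Y)g(Y)],\qquad \mathbb E[r(w^*)\mid W]=0. \tag{1}$$
Call $w$ *compatible* if $\mathbb E[r(w)\mid W]=0$. The identified set under a model consists of the values $\mathbb E_1[(1+w_Y)g(Y)]$ over its compatible members.

### 2.1. Response Models

Fix $K\ge1$ and a class $\mathcal C$ of $N\ge2$ functions $w:\mathcal W\to[0,K]^M$, with $|w-w'|\le K$ for all $w,w'\in\mathcal C$.

**Assumption 1 (Bounded Response Complexity).** *The odds $w^*$ take values in $[0,K]^M$. For a known $\rho\ge0$, some unknown $w^\circ\in\mathcal C$ satisfies $\max_y|w_y^*-w_y^\circ|\le\rho$ almost surely.*

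The radius $\rho$ is a sensitivity parameter. It also covers infinite classes, for which $N$ is a covering number.

For example, suppose that prompts extract $d$ binary tags from each transcript. Let the odds be any function, bounded by $K_0\ge1$, of the rating and an unknown set of $s$ tags. Rounding gives Assumption 1 with $K=\sqrt MK_0$, $\rho=n^{-1/2}$, and
$$\log N\le s\log d+M2^s\log(1+K_0\sqrt n).$$

## 3. Identification with a Prediction Advantage

A *contrast* is a function $(w-w')/K$ with $w,w'\in\mathcal C$. Let $\mathcal D$ be the list of all $N^2$ contrasts. It contains zero, is closed under negation, and has $|\delta|\le1$ for all its members.

A *$k$-ensemble* is an average of at most $k$ contrasts, with repetitions allowed. A *$k$-subgroup* is a set
$$\Big\{W:\ u\sum_{i=1}^j|\delta^i|^2+u^2\Big|\sum_{i=1}^j\delta^i\Big|^2\le1\Big\},\qquad j\le k,\quad \delta^i\in\mathcal D,\quad u\in[0,1], \tag{2}$$
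or the complement of one. The set (2) collects the transcripts on which $j$ pairs of models nearly agree. The choice $u=0$ gives all of $\mathcal W$.

**Assumption 2 (Prediction Advantage).** *For an integer $k\ge2$, a margin $\gamma\in(0,1]$, and a tolerance $\varepsilon\ge0$, every $k$-ensemble $\delta$ and every $k$-subgroup $G$ satisfy*
$$\mathbb E_1\big[\mathbf 1_G\{\delta_Y^2-(\delta_Y-\delta_F)^2\}\big]\ \ge\ \gamma\,\mathbb E_1\big[\mathbf 1_G|\delta|^2\big]-\varepsilon. \tag{3}$$

The left side is the reduction in squared error obtained by forecasting $\delta_Y$ with the AI. No missing outcome appears in (3).

For a binary outcome we code $Y\in\{0,1\}$ and write $F$ for $F_1$. If $s=\delta_1-\delta_0\neq0$, the expression in braces equals $s^2\{(Y-\phi)^2-(Y-F)^2\}$ with $\phi=-\delta_0/s$. So (3) compares the Brier score of the AI with that of a predictor built from the response models.

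**Proposition 1.** *Let $Y$ be binary. Suppose that any $4k$ members of $\mathcal C$ are measurable with respect to some $\mathcal G\subseteq\sigma(W)$ for which*
$$\operatorname{Var}(Y\mid\mathcal G,R=1)-\mathbb E[(Y-F)^2\mid\mathcal G,R=1]\ge2\gamma\quad\text{almost surely}.$$
*Then Assumption 2 holds with $\varepsilon=0$.*

In the tag example with a binary outcome, it is enough that the AI beats the best constant forecast by $2\gamma$ within each cell defined by $4ks$ tags.

The next result shows that an advantage is available for every class of moderate size, for most outcome distributions.

**Proposition 2.** *Let $Y$ be binary and $\mathcal W$ finite. Let the respondents' transcripts have distribution $\pi$, and put $\kappa=\sum_x\pi(x)^2$. Fix $\tau\in(0,1/2]$ and $\bar\eta:\mathcal W\to[\tau,1-\tau]$. Draw independent uniform signs $\xi(x)$, and let*
$$\mathbb P(Y=1\mid W=x,R=1)=F(x)=\bar\eta(x)+\tau\xi(x).$$
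*Then Assumption 2 holds with $\gamma=\tau^2/2$, except with probability at most $8N^{4k}e^{-\varepsilon^2/(4\kappa)}$ over the signs.*

For uniform transcripts in $\{0,1\}^p$ we have $\kappa=2^{-p}$. The class can then contain all bounded odds computed by circuits of a given polynomial size, with $k$ and $1/\varepsilon$ also polynomial in $p$. Response may depend on every bit of the transcript.

### 3.1. Identification Interval

For a bounded measurement $h(W)$, define
$$\Psi(w,h)=\mathbb E\big[R(1+w_Y)g(Y)-h(W)\,r(w)\big].$$
By (1), $\Psi(w^*,h)=\theta$ for every $h$. We look for one $h$ that makes the choice of $w$ nearly irrelevant. Put $\Delta=2(1/k+\varepsilon)$.

**Theorem 1.** *Suppose that (3) holds for $G=\mathcal W$ and all $k$-ensembles.*

*(a) Under the model $w^*\in\mathcal C$, the identified set has width at most $K\sqrt{\varepsilon/\gamma}$. In particular, $\theta$ is point identified when $\varepsilon=0$.*

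*(b) There is a bounded $h$, determined by $\mathcal C$, $F$, and the distribution of the respondents' data, such that $\mathbb E_1[h^2]\le2/\gamma$ and*
$$|\Psi(w,h)-\Psi(w',h)|\le K\sqrt{\Delta/\gamma}\qquad\text{for all }w,w'\in\operatorname{conv}\mathcal C.$$
*Under the model $w^*\in\operatorname{conv}\mathcal C$, the identified set therefore has width at most $K\sqrt{\Delta/\gamma}$.*

*(c) For each $k\ge2$ and $\gamma\le1/16$, there is an instance of (b) with $K=3$ and $\varepsilon=0$ whose identified set has width at least $c\min\{1,(k\gamma)^{-1/2}\}$.*

If $0\in\mathcal C$, then $\Psi(0,h)=\mathbb E[Rg(Y)+(1-R)h(W)]$. Part (b) then says that imputing $h$ for the nonrespondents is nearly unbiased under every mixture of response models.

### 3.2. Practical Guidance

Features that might drive response should be made available to the models in $\mathcal C$. The analyst does not need to decide which of them matter.

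The forecast should be made as accurate as possible for respondents. It may use personas and customer histories, since it has no exclusion restriction to protect. Because (3) concerns squared error, a raw LLM score will usually need recalibration on a separate sample of respondents.

## 4. Estimation and Inference in Finite Samples

The measurement in Theorem 1 may involve all $N^2$ contrasts, so fitting it directly risks overfitting. We avoid this by using a different measurement for each observation, computed from the preceding observations.

### 4.1. A Sequential Estimator

Fix a level $\alpha\in(0,1)$ and tuning values $(k,\gamma,\varepsilon)$. Set $a=2^{-11}$, $b=2^{-7}$, and
$$\ell=\log(5/\alpha),\qquad V_0=2\log N+\ell+n\rho^2,\qquad V=V_0+nk\varepsilon,\qquad \lambda=\sqrt{k\gamma V/n}.$$
If necessary, lower $k$ to the largest integer $k'\ge2$ for which $\lambda\le a\gamma/4$. If there is none, report $[0,1]$.

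Let $\omega=R+(1-R)/K$. Terms indexed by $t$ are evaluated at observation $t$.

**Step 1: Screen the models.** Let $\widehat{\mathcal C}$ contain each $w\in\mathcal C$ such that, for every $w'\in\mathcal C$ and $\delta=(w-w')/K$,
$$\frac1K\sum_{t=1}^n\delta_F\,r_t(w)\le\frac1{16}\sum_{t=1}^n\omega_t\delta_F^2+32V_0. \tag{4}$$

**Step 2: Learn the measurement.** For $t=1,\dots,n$, let $\mu_t$ be the distribution on $\mathcal D$ proportional to $\exp\{\sum_{i<t}x_i(\delta)\}$, with $x_i$ defined in (5). Let $m_t$ be the mean of $\mu_t$.

Consider the random set (2) with $j=k$, with contrasts drawn independently from $\mu_t$, and with $u$ uniform on $[0,1]$. Let $S_t(W)$ be $k$ times the probability that this set contains $W$. Define
$$h_t=\frac a\lambda\,S_t\,(m_t)_F,\qquad q_t(\delta)=R_t\delta_Y\delta_F-\tfrac18\omega_t\delta_F^2,$$
$$x_t(\delta)=\lambda R_t\delta_Y\{g(Y_t)-h_t(W_t)\}-b\,q_t(\delta). \tag{5}$$

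The first term of (5) rewards pairs of models whose estimates disagree. The second discounts pairs that screening can separate. The measurement is thus aimed at the disagreements that remain, and $S_t$ damps it where it would be too variable.

**Step 3: Form the interval.** Let
$$\hat\theta(w)=\frac1n\sum_{t=1}^n\big\{R_t(1+w_Y)g(Y_t)-h_t(W_t)r_t(w)\big\},\qquad \hat\sigma^2=\frac1n\sum_{t=1}^n\omega_th_t(W_t)^2,$$
$$e_n=K\sqrt{2\ell/n}+K(1+\gamma\hat\sigma^2)\sqrt{\ell/(n\gamma)}+\rho(1+\hat\sigma).$$
Report
$$\widehat{\mathrm{CI}}=\Big[\min_{w\in\widehat{\mathcal C}}\hat\theta(w)-e_n,\ \max_{w\in\widehat{\mathcal C}}\hat\theta(w)+e_n\Big]\cap[0,1].$$
The interval is empty if $\widehat{\mathcal C}$ is empty.

### 4.2. Coverage and Length

**Theorem 2.** *(a) Under Assumption 1 alone, $\mathbb P(\theta\in\widehat{\mathrm{CI}})\ge1-\alpha$ for every $n$, every forecast, and all tuning values.*

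*(b) If Assumption 2 also holds at the tuning values, then $\mathbb E|\widehat{\mathrm{CI}}|\le CK\mathcal R$, where*
$$\mathcal R=\sqrt{\frac{\ell}{n\gamma}}+\sqrt{\frac{\log N}{kn\gamma}}+\frac{\log N}{n\gamma}+\sqrt{\frac{\rho^2+\varepsilon}{\gamma}}. \tag{6}$$

The product $n\gamma$ acts as an effective sample size. The second term is the cost of beating only ensembles of size $k$. It is dominated by the first once $k\ge\log N$. The last term is also dominated by the first when $\rho^2+\varepsilon\le1/n$.

The strength of the forecast need not be known.

**Corollary 1 (Data-Driven Tuning).** *Let $n\ge2$ and $J=\lceil\log_2n\rceil$. Intersect the intervals with tuning values $(2^j,2^{-i},1/n)$, $1\le i,j\le J$, each at level $\alpha/J^2$. Under Assumption 1, the intersection has coverage at least $1-\alpha$. It satisfies the bound of Theorem 2(b), with $\ell=\log(5J^2/\alpha)$, for every $(k,\gamma)$ at which Assumption 2 holds with $\varepsilon=1/n$.*

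### 4.3. Mixtures of Response Models

A simpler version of the procedure handles the convex hull of $\mathcal C$. If $\mathcal C$ consists of decision trees, this covers forests with any number of trees. Omit Step 1 and the reduction of $k$, and use
$$\widehat{\mathcal C}=\mathcal C,\quad S_t\equiv1,\quad a=\tfrac18,\quad b=\rho=0,\quad V=2\log N+\ell+n\Delta,\quad\lambda=\sqrt{\gamma V/n}.$$

**Proposition 3.** *If $w^*\in\operatorname{conv}\mathcal C$, this interval has coverage at least $1-\alpha$. If (3) also holds for $G=\mathcal W$ and all $k$-ensembles, its expected length is at most*
$$CK\sqrt{\frac{\log N+\ell}{n\gamma}+\frac{\Delta}{\gamma}}.$$

## 5. Limits of Inference

In this section $Y$ is binary, $g(y)=y$, $K=3$, and $\alpha\le1/4$. Write $\log_+x=\max\{\log x,0\}$.

**Theorem 3.** *Let $n\ge1$, $N\ge2$, $k\ge2$, $0<\gamma\le1/5000$, and $\rho,\varepsilon\ge0$. There are a transcript space, a forecast, and a class of at most $N$ models with the following property. Any interval with coverage at least $1-\alpha$ under all laws satisfying Assumptions 1 and 2 has, under one such law, expected length at least*
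$$c\min\Bigg\{1,\ \frac1{\sqrt{n\gamma}}+\sqrt{\frac{\log N}{kn\gamma\,\{1+\gamma\log_+(k^{-1}\log N)\}}}+\frac{\log N}{n\gamma}+\sqrt{\frac{\rho^2+\varepsilon}{\gamma}}\Bigg\}.$$

For fixed $\alpha$, this matches Theorem 2 up to constants whenever $\gamma\log_+(k^{-1}\log N)$ is bounded. Otherwise the middle terms differ by a factor of order at most $\sqrt{\log\log N}$. This gap does not affect the root-$n$ boundary.

**Corollary 2.** *Fix $\alpha$ and $\gamma\le1/5000$, and let $\rho^2+\varepsilon=O(1/n)$. Expected length $O(n^{-1/2})$ is attainable, uniformly over classes of at most $N$ models and over forecasts and laws satisfying Assumptions 1 and 2, if and only if $\log N=O(k)$ and $\log N=O(\sqrt n)$.*

Since $F$ is a function of the observed transcript, one may ask whether it is needed at all. It is needed because it carries knowledge that the sample is too small to supply.

**Proposition 4.** *There is a family of laws with $\mathcal W=\{0,1\}^p$ and a common class of two models, such that each law satisfies Assumption 1 with $\rho=0$ and the following hold.*

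*(a) Each law has a forecast that satisfies Assumption 2 with $\gamma=1/32$, $\varepsilon=0$, and every $k$.*

*(b) If $n^2\le2^{p-2}$, any interval that uses only the sample, and has coverage $1-\alpha$ over the family, has expected length at least $1/32$ under some law in it.*

With the forecast in (a), Theorem 2 gives length $O(n^{-1/2})$ regardless of $p$.

## 6. Conclusion

An AI forecast can correct for nonresponse without being excluded from the response mechanism. It suffices that response has bounded complexity and that the forecast predicts better than small ensembles of response models. The margin of this advantage determines the effective sample size. The size of the ensembles determines how much the analyst pays for not knowing the mechanism.

Assumption 1 remains a substantive restriction that the data cannot confirm. The procedure enumerates the class and its constants are conservative, so it establishes what is statistically attainable and is not yet a practical algorithm. Efficient implementations, and measurements of $(k,\gamma)$ for current language models, are natural next steps.

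## References

Bücker M (2026) The price of a weak shadow variable: Inference under nonignorable missingness as relevance vanishes. arXiv:2610.14695.

Cai TT, Guo Z (2017) Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *Annals of Statistics* 45(2):615–646.

Cesa-Bianchi N, Mansour Y, Stoltz G (2007) Improved second-order bounds for prediction with expert advice. *Machine Learning* 66:321–352.

Chen H, Simchi-Levi D, Xiong R (2026) AI-generated measurements for identification and inference with missing data: A weak shadow variable approach. arXiv:2602.16061.

Chen J, Shao J, Fang F (2021) Instrument search in pseudo-likelihood approach for nonignorable nonresponse. *Annals of the Institute of Statistical Mathematics* 73:519–533.

Devroye L, Lugosi G (2001) *Combinatorial Methods in Density Estimation* (Springer).

d'Haultfœuille X (2010) A new instrumental method for dealing with endogenous selection. *Journal of Econometrics* 154(1):1–15.

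Guo Z, Zheng M, Bühlmann P (2022) Robustness against weak or invalid instruments: Exploring nonlinear treatment models with machine learning. arXiv:2203.12808.

Hartman P, Stampacchia G (1966) On some non-linear elliptic differential-functional equations. *Acta Mathematica* 115:271–310.

Heckman JJ (1979) Sample selection bias as a specification error. *Econometrica* 47(1):153–161.

Kim MP, Kern C, Goldwasser S, Kreuter F, Reingold O (2022) Universal adaptability: Target-independent inference that competes with propensity scoring. *Proceedings of the National Academy of Sciences* 119(4):e2108097119.

Li W, Miao W, Tchetgen Tchetgen EJ (2023) Non-parametric inference about mean functionals of non-ignorable non-response data without identifying the joint distribution. *Journal of the Royal Statistical Society B* 85(3):913–935.

Manski CF (2003) *Partial Identification of Probability Distributions* (Springer).

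Miao W, Tchetgen Tchetgen EJ (2016) On varieties of doubly robust estimators under missingness not at random with a shadow variable. *Biometrika* 103(2):475–482.

Morikawa K, Kim JK (2021) Semiparametric optimal estimation with nonignorable nonresponse data. *Annals of Statistics* 49(5):2991–3014.

Pisier G (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5.

Rotnitzky A, Robins JM (1997) Analysis of semi-parametric regression models with non-ignorable non-response. *Statistics in Medicine* 16:81–102.

Wu J, Liu J, Cui P, Wu ZS (2024) Bridging multicalibration and out-of-distribution generalization beyond covariate shift. arXiv:2406.00661.

## Appendix A. Connection to the Shadow Variable Framework

Let $W=(X,Z)$ take finitely many values, where $Z$ is a weak shadow variable in the sense of Chen et al. (2026). Their exclusion restriction says that $w^*$ is a function of $X$. With bounded odds, it implies Assumption 1 for a grid $\mathcal C$ of such functions.

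Take $F$ to be the conditional distribution of $Y$ given $(X,Z,R=1)$, and let $\Sigma_x=\mathbb E[FF^\top\mid X=x,R=1]$. Ensembles and subgroups depend only on $X$, so the left side of (3) equals $\mathbb E_1[\mathbf 1_G\,\delta^\top\Sigma_X\delta]$. Thus (3) holds for every $k$ with $\varepsilon=0$ and $\gamma=\min_x\lambda_{\min}(\Sigma_x)$. This margin is positive exactly under completeness.

Without completeness our length bound is uninformative, although coverage is unaffected. The screening step then reproduces their linear constraints. Suppose that $w^*\in\mathcal C$ and $\rho=0$. The population version of (4) is
$$\mathbb E[\delta_Fr(w)]/K\le\mathbb E[\omega\delta_F^2]/16.$$
Every compatible $w$ satisfies it. Conversely, taking $w'=w^*$ gives $\mathbb E_1[\delta_F^2]\le\mathbb E_1[\delta_F^2]/8$ by (8) below. Hence $\delta_F=0$ almost surely, so $w$ is compatible.

## Appendix B. Proofs

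Define the quadratic form
$$Q_G(\delta)=\mathbb E_1\big[\mathbf 1_G(2\delta_Y\delta_F-\delta_F^2-\gamma|\delta|^2)\big].$$
Condition (3) reads $Q_G(\delta)\ge-\varepsilon$.

All binary examples use $g(y)=y$ and the following construction. Choose a distribution $\pi$ for $W$, a function $\eta(W)\in(0,1)$, and odds $w$ such that $\bar w=\eta w_1+(1-\eta)w_0$ has $\pi$-mean one. With $\eta_1=\eta$ and $\eta_0=1-\eta$, set
$$\mathbb P(R=1,dW,Y=y)=\tfrac12\eta_y\,d\pi,\qquad \mathbb P(R=0,dW,Y=y)=\tfrac12\eta_yw_y\,d\pi.$$
This law has odds $w$. Its observed distribution is determined by $(\pi,\eta,\bar w)$, and
$$\theta=\tfrac12\mathbb E_\pi[\eta(1+w_1)].$$

### B.1. Proofs for Identification Results

**Proof of Proposition 1.** Let $s=\delta_1-\delta_0$ and $z=\delta_0+ps$, for any $p\in[0,1]$. Then
$$|\delta|^2=(z-ps)^2+(z+(1-p)s)^2\le3z^2+2s^2. \tag{7}$$
An ensemble and a subgroup together involve at most $4k$ models. Condition on the corresponding $\mathcal G$ and on $R=1$, and take $p=\mathbb E[Y\mid\mathcal G,R=1]$.

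The conditional mean of $\delta_Y^2$ is $z^2+s^2\operatorname{Var}(Y\mid\mathcal G,R=1)$, and $\delta_Y-\delta_F=s(Y-F)$. The conditional reduction in squared error is therefore at least $z^2+2\gamma s^2$. The hypothesis forces $\gamma\le1/8$, so (7) shows that this is at least $\gamma|\delta|^2$. ∎

**Proof of Proposition 2.** Use (7) with $p=\bar\eta$. Given $W$ and $R=1$, the reduction in squared error is
$$\delta_F^2=(z+\tau s\xi)^2\ge\gamma|\delta|^2+2\tau sz\,\xi,\qquad |2\tau sz|\le\sqrt2.$$
So a violation of (3) requires $\sum_{x\in G}\pi(x)\,2\tau s(x)z(x)\xi(x)<-\varepsilon$.

Fix the ensemble and the list of contrasts in (2). As $u$ varies, the sets (2) form a chain, and so do their complements. Along either chain, the maximal form of Hoeffding's inequality bounds the probability of a violation by $e^{-\varepsilon^2/(4\kappa)}$. There are at most $2N^{2k}$ ensembles and at most $2N^{2k}$ lists. A union bound finishes the proof. ∎

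**Lemma 1 (Sampling).** *Suppose that $Q_G\ge-\varepsilon$ on all $k$-ensembles. If $\mu$ is a distribution on $\mathcal D$ with mean $m$, then*
$$Q_G(m)\ge-2\varepsilon-\tfrac2k\max\{0,\mathbb E_\mu Q_G(\delta)\}\ge-\Delta.$$

*Proof.* Let $\hat m$ be the average of $k$ independent draws from $\mu$. Since $Q_G$ is a quadratic form,
$$-\varepsilon\le\mathbb E\,Q_G(\hat m)=(1-\tfrac1k)Q_G(m)+\tfrac1k\mathbb E_\mu Q_G(\delta).$$
Now use $k\ge2$ and $Q_G(\delta)\le\mathbb E_1[\delta_Y^2]\le1$. ∎

**Proof of Theorem 1.** (a) If $w,w'\in\mathcal C$ are compatible, their contrast satisfies $\mathbb E_1[\delta_Y\delta_F]=0$. Then (3) gives $\gamma\mathbb E_1|\delta|^2\le\varepsilon$. The two values of $\theta$ differ by at most $K\mathbb E_1|\delta|\le K\sqrt{\varepsilon/\gamma}$.

(b) We use the theorem of Hartman and Stampacchia (1966). For a continuous map $T$ from a nonempty compact convex subset $\mathcal K$ of a finite-dimensional space into the dual space, some $m\in\mathcal K$ has $\langle T(m),\delta-m\rangle\le0$ for all $\delta\in\mathcal K$.

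Take $\mathcal K=\operatorname{conv}\mathcal D$, $\lambda=\sqrt{\gamma\Delta}$, and $\langle T(m),\delta\rangle=\mathbb E_1[\delta_Y(\lambda g(Y)-m_F)]$. For every $\delta\in\mathcal K$, Lemma 1 gives
$$\begin{aligned}
\mathbb E_1[\delta_Y(\lambda g(Y)-m_F)]&\le\lambda\mathbb E_1|m|-\mathbb E_1[m_Ym_F]\\
&\le\lambda\mathbb E_1|m|-\tfrac\gamma2\mathbb E_1|m|^2-\tfrac12\mathbb E_1[m_F^2]+\tfrac\Delta2\\
&\le\Delta-\tfrac12\mathbb E_1[m_F^2].
\end{aligned}$$
Put $h=m_F/\lambda$. Taking $\delta=0$ gives $\mathbb E_1[h^2]\le2/\gamma$. Taking $\delta=(w-w')/K$ gives
$$\Psi(w,h)-\Psi(w',h)=K\mathbb E_1[\delta_Y(g(Y)-h)]\le K\Delta/\lambda=K\sqrt{\Delta/\gamma}.$$
The same holds with $w$ and $w'$ exchanged. For compatible $w$, the corresponding value of $\theta$ is $\Psi(w,h)$, which proves the width bound.

(c) Let $\tau=\sqrt\gamma$ and $L=\lceil\sqrt{8k}\,\rceil$. Let $\xi_0$ be a uniform sign. Given $\xi_0$, draw $(\xi_1,\dots,\xi_{L^2})$ uniformly among sign vectors with sum $L\xi_0$, and let $W$ consist of all these signs. Then $\xi_1,\dots,\xi_{L^2}$ are orthonormal and $\mathbb E_\pi[\xi_0\xi_j]=1/L$.

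Set $\eta=F=\frac12+\tau\xi_0$ and $s=\min\{1,1/(2L\tau)\}$. The class consists of
$$w^0_y=1,\qquad w^j_y=1+s(y-\tfrac12)-sL\tau\xi_j\quad(1\le j\le L^2).$$
A $k$-ensemble has the form $\delta_y=v_0(y-\frac12)-\sum_{j\ge1}v_j\xi_j$, with at most $2k$ nonzero entries in $v=(v_j)_{j\ge1}$. Hence $|\sum_{j\ge1}v_j|/L\le|v|/2$, and
$$\mathbb E_\pi[\delta_F^2]\ge\tfrac12(\tau^2v_0^2+|v|^2)\ge\gamma(\tfrac12v_0^2+2|v|^2)=\gamma\mathbb E_\pi|\delta|^2.$$
Since $F=\eta$, this is (3) for $G=\mathcal W$ with $\varepsilon=0$.

The average of $w^1,\dots,w^{L^2}$ is $1+s(y-\eta)$. It has $\bar w=1$, so it gives the same observed distribution as $w^0$. The two values of $\theta$ differ by $\frac s2(\frac14-\tau^2)\ge3s/32$. ∎

### B.2. Proofs for Estimation and Inference Results

For odds $w$ bounded by $K$ and any $\phi(W)\ge0$,
$$R\le\omega\le1,\qquad r(w)^2\le K^2\omega,\qquad\mathbb E[\omega\phi]=\mathbb E_1[(1+w_Y^*/K)\phi]\le2\mathbb E_1[\phi]. \tag{8}$$
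Until the last step of the proof of Theorem 2, $k$ denotes the reduced value used by the procedure. Assumption 2 is preserved when $k$ is reduced.

In the next two lemmas we condition on the past and drop the index $t$. Write $v=\mathbb E_\mu|\delta|^2$, which is a function of $W$.

**Lemma 2 (The Weight).** *At every transcript,*
$$S\le k,\qquad Sv\le2,\qquad S|m|\le3,\qquad 1/S\le2(1/k+v+|m|).$$

*Proof.* Draw $\delta^0,\dots,\delta^k$ independently from $\mu$. Put $A=\sum_{i=1}^k|\delta^i|^2$ and $D=|\sum_{i=1}^k\delta^i|$. Let $U$ be the length of $\{u\in[0,1]:uA+u^2D^2\le1\}$. Then $S=k\,\mathbb EU$, and
$$\frac1{1+A+D}\le U\le\frac1{\max\{1,A,D\}}.$$
This gives $S\le k$. Since $|\delta^0|\le1$, exchangeability gives, with $0/0=0$,
$$Sv\le2k\,\mathbb E\frac{|\delta^0|^2}{1+A}\le2k\,\mathbb E\frac{|\delta^0|^2}{|\delta^0|^2+A}\le2.$$
By the triangle inequality, Cauchy–Schwarz, and $U^2\le U$,
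$$S|m|\le\mathbb E[UD]+\mathbb E\Big[U\Big|km-\sum_{i=1}^k\delta^i\Big|\Big]\le1+\sqrt{kv\,\mathbb EU}\le1+\sqrt2.$$
Finally, Jensen's inequality gives
$$k/S\le1+\mathbb EA+\mathbb ED\le1+kv+k|m|+\sqrt{kv}\le2(1+kv+k|m|).\qquad∎$$

**Lemma 3 (One Step).** *Let $\Gamma=\mathbb E_1[Sm_F^2]$. Under Assumptions 1 and 2, if $\lambda\le a\gamma/4$, then*
$$\mathbb E_\mu\mathbb E\,e^{x(\delta)}\le1+\Big(\frac4a+1\Big)\frac Vn-\frac a4\Gamma.$$

*Proof.* Put $Z=\mathbb E_1[S|m|^2]$ and $B=\mathbb E_\mu\mathbb E_1[\delta_Y\delta_F]+\varepsilon/2$. Applying (3) to single contrasts on $\mathcal W$ gives
$$\mathbb E_\mu\mathbb E_1[\delta_F^2]+\gamma\mathbb E_1[v]\le2B. \tag{9}$$
In particular, $B\ge0$. By (8), (9), and $|q|\le\frac98\omega|\delta_F|$,
$$\mathbb E_\mu\mathbb E\,q\ge(B-\varepsilon)/2,\qquad\mathbb E_\mu\mathbb E\,q^2\le6B. \tag{10}$$

We next transfer the advantage from $k$-ensembles to the mean $m$. For a $k$-subgroup $G$, condition (3) on the complement gives
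$$\mathbb E_\mu Q_G(\delta)=\mathbb E_\mu\{Q_{\mathcal W}(\delta)-Q_{G^c}(\delta)\}\le\mathbb E_\mu Q_{\mathcal W}(\delta)+\varepsilon\le2B.$$
Lemma 1 then gives $kQ_G(m)\ge-2k\varepsilon-4B$. Averaging over the random set that defines $S$ yields
$$\mathbb E_1[Sm_Ym_F]\ge\tfrac12(\Gamma+\gamma Z)-2B-k\varepsilon. \tag{11}$$

The arithmetic–geometric mean inequality and Lemma 2 give
$$2\lambda|m|\le\frac{a\gamma}2S|m|^2+\frac{2\lambda^2}{a\gamma S}\le\frac{a\gamma}2S|m|^2+\frac{4\lambda^2}{a\gamma}\Big(\frac1k+v+|m|\Big).$$
Since $4\lambda^2/(a\gamma)\le\lambda$, the last $|m|$ term can be absorbed on the left. Also $\lambda\mathbb E_1[v]\le aB/2$ by (9), and $\lambda^2/(\gamma k)=V/n$. Therefore
$$\lambda\mathbb E_1|m|\le\frac{a\gamma}2Z+\frac{4V}{an}+\frac a2B. \tag{12}$$

The first moment of (5) is $\lambda\mathbb E_1[m_Yg(Y)]-a\mathbb E_1[Sm_Ym_F]-b\,\mathbb E_\mu\mathbb Eq$. By (10)–(12),
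$$\mathbb E_\mu\mathbb E\,x\le\frac{4V}{an}+k\varepsilon-\frac a2\Gamma+\frac{5a-b}2B.$$
For the second moment, (9), (10), and $Sv\le2$ give
$$\mathbb E_\mu\mathbb E\,x^2\le3\lambda^2\mathbb E_1[v]+3a^2\mathbb E_1[vS^2m_F^2]+18b^2B\le6a^2\Gamma+\Big(\frac a2+18b^2\Big)B.$$
Finally, $|x|\le\lambda+3a+9b/8\le1$, so $e^x\le1+x+x^2$. Add the two moment bounds and use $3a+18b^2\le b/2$, $6a^2\le a/4$, and $k\varepsilon\le V/n$. ∎

**Proof of Theorem 2(a).** Let $X_t$ be martingale differences with $|\nu X_t|\le1/2$ for a constant $\nu>0$. Since $e^{z-z^2}\le1+z$ for $z\ge-1/2$, the product of the terms $e^{\nu X_t-\nu^2X_t^2}$ has mean at most one. Hence
$$\mathbb P\Big(\sum_tX_t>\nu\sum_tX_t^2+u/\nu\Big)\le e^{-u}. \tag{13}$$

For each $w'\in\mathcal C$, apply (13) to $X_t=\delta_Fr_t(w^*)/K$, where $\delta=(w^\circ-w')/K$. Take $\nu=1/32$ and $u=\log N+\ell$. By (8), $X_t^2\le\omega_t\delta_F^2$. Replacing $w^*$ by $w^\circ$ changes $X_t$ by at most
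$$\rho R_t|\delta_F|\le\omega_t\delta_F^2/32+8\rho^2.$$
A union bound shows that $w^\circ\in\widehat{\mathcal C}$, except with probability $e^{-\ell}$.

The variables $R_t(1+w_Y^*)g(Y_t)$ lie in $[0,2K]$ and have mean $\theta$. By Hoeffding's inequality, their average is within $K\sqrt{2\ell/n}$ of $\theta$, except with probability $2e^{-\ell}$.

The function $h_t$ depends only on the past, so $X_t=h_t(W_t)r_t(w^*)/K$ is a martingale difference by (1). Take $\nu=\sqrt{\gamma\ell/n}\le\lambda$. Lemma 2 gives $|\nu X_t|\le3a$. Applying (13) with both signs shows that, except with probability $2e^{-\ell}$,
$$\Big|\frac1n\sum_th_t(W_t)r_t(w^*)\Big|\le K(1+\gamma\hat\sigma^2)\sqrt{\ell/(n\gamma)}.$$

Lastly, $|\hat\theta(w^\circ)-\hat\theta(w^*)|\le\rho(1+\hat\sigma)$ by Cauchy–Schwarz. So $w^\circ\in\widehat{\mathcal C}$ and $|\hat\theta(w^\circ)-\theta|\le e_n$ with probability at least $1-5e^{-\ell}=1-\alpha$. ∎

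**Proof of Theorem 2(b).** Let $\Phi_t=\sum_{\delta\in\mathcal D}\exp\{\sum_{i\le t}x_i(\delta)\}$. Then $\Phi_0=N^2$ and $\Phi_t/\Phi_{t-1}=\mathbb E_{\mu_t}e^{x_t(\delta)}$. The zero contrast ensures that $\Phi_n\ge1$. Lemma 3 and $\log z\le z-1$ give
$$\mathbb E\log\Phi_n+\frac a4\sum_t\mathbb E\,\Gamma_t\le(4/a+2)V. \tag{14}$$
Both terms on the left are nonnegative.

The first term controls the spread of the estimates. Let $w,w'\in\widehat{\mathcal C}$ have contrast $\delta$. Adding (4) for the pairs $(w,w')$ and $(w',w)$ gives $\sum_tq_t(\delta)\le64V_0$. Therefore
$$\hat\theta(w)-\hat\theta(w')=\frac K{n\lambda}\sum_t\{x_t(\delta)+bq_t(\delta)\}\le\frac K{n\lambda}\Big(\log\Phi_n+\frac{V_0}2\Big).$$
By (14), the expected spread is at most $CK\sqrt{V/(kn\gamma)}$.

The second term controls $e_n$. By (8), $S_t\le k$, and (14),
$$\mathbb E\hat\sigma^2\le\frac{2a^2k}{n\lambda^2}\sum_t\mathbb E\,\Gamma_t\le\frac{33}\gamma.$$

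Now write $k'$ for the reduced value and $k$ for the original one. We have shown that
$$\mathbb E|\widehat{\mathrm{CI}}|\le CK\Bigg\{\sqrt{\frac{V_0}{k'n\gamma}}+\sqrt{\frac\ell{n\gamma}}+\sqrt{\frac{\rho^2+\varepsilon}\gamma}\Bigg\}. \tag{15}$$
If $k'=k$, this proves the claim.

Otherwise put $k'=1$ if no admissible value exists. We may assume $\mathcal R\le1$, so that $V_0/(n\gamma)\le C\mathcal R$. Because $k'+1$ is not admissible,
$$(k'+1)V_0+n(k'+1)^2\varepsilon>a^2n\gamma/16.$$
It follows that $1/k'\le C\{V_0/(n\gamma)+\sqrt{\varepsilon/\gamma}\}\le C\mathcal R$. If $k'=1$, the interval $[0,1]$ therefore satisfies the claim. If $k'\ge2$, the first term in braces in (15) is at most $V_0/(n\gamma)+1/k'\le C\mathcal R$. ∎

**Proof of Corollary 1.** Coverage follows from a union bound. If $\gamma<1/n$, the length bound is trivial. Otherwise round $\gamma$ and $\min\{k,n\}$ down to the grid. This preserves Assumption 2 and changes each by a factor of at most two. Capping $k$ at $n$ is harmless, because
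$$\sqrt{\log N/(n^2\gamma)}\le\log N/(n\gamma)+1/n.\qquad∎$$

**Proof of Proposition 3.** The map $w\mapsto\hat\theta(w)$ is affine, so $\hat\theta(w^*)$ lies between its minimum and maximum over $\mathcal C$. The deviation bounds in the proof of Theorem 2(a) still apply, because $|\lambda h_t|\le1/8$ and $\sqrt{\gamma\ell/n}\le\lambda$. This proves coverage.

The length bound is trivial if $\lambda>1/2$. Otherwise $|x|\le1$. With $\Gamma=\mathbb E_1[m_F^2]$, Lemma 1 gives
$$\mathbb E_\mu\mathbb E[x+x^2]\le\lambda\mathbb E_1|m|-\frac{\Gamma+\gamma\mathbb E_1|m|^2-\Delta}{16}+2\lambda^2+\frac\Gamma{32}\le\frac{7V}n-\frac\Gamma{32}.$$
Thus $\mathbb E\log\Phi_n+\sum_t\mathbb E\,\Gamma_t/32\le8V$. As before, the expected spread is at most $8KV/(n\lambda)$, and $\mathbb E\hat\sigma^2\le8/\gamma$. The length bound follows. ∎

### B.3. Proofs for the Lower Bounds

**Lemma 4 (Testing).** *Let $P_0,\dots,P_J$ be the observed distributions of laws under which an interval has coverage at least $3/4$. Suppose that the target is $\theta_0$ under the first law and $\theta_0+D$, with $D\ge0$, under all the others. Define*
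$$\kappa_{ij}=\mathbb E_{P_0}\big[(dP_i/dP_0-1)(dP_j/dP_0-1)\big]\qquad(i,j\ge1).$$
*If $n\kappa_{jj}\le\log(eJ)/10$ for all $j$, and $n\kappa_{ij}\le1/20$ for $i\ne j$, then the expected length under $P_0$ is at least $D/4$.*

*Proof.* The mixture $\bar P=J^{-1}\sum_{j\ge1}P_j^n$ satisfies
$$1+\chi^2(\bar P\,\|\,P_0^n)=J^{-2}\sum_{i,j}(1+\kappa_{ij})^n\le J^{-1}(eJ)^{1/10}+(1-J^{-1})e^{1/20}\le5/4.$$
The last step uses $J^{1/10}\le1+(J-1)/10$. The total variation distance is thus at most $1/4$. Under $P_0$, the interval contains both target values with probability at least $1/4$. ∎

**Lemma 5 (Variance).** *Let $L\ge6$, and let $z$ have density proportional to $(1-z^2)^Le^{f(z)}$ on $(-1,1)$. If $|f'|\le L$ and $|f''|\le L$, then $\operatorname{Var}(z)\ge1/(12L)$.*

*Proof.* Write the density as $e^{-H}$, and put $u=z/(1-z^2)$. Integration by parts gives
$$I:=\mathbb E[H'^2]=\mathbb E[H'']<\infty,\qquad\mathbb E[(z-\mathbb Ez)H']=1.$$
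So $\operatorname{Var}(z)\ge1/I$ by Cauchy–Schwarz. Direct differentiation gives $2Lu=H'+f'$ and
$$H''=2L\frac{1+z^2}{(1-z^2)^2}-f''\le3L+6Lu^2.$$
Hence $I\le3L+6L(2I+2L^2)/(4L^2)\le6L+I/2$, and $I\le12L$. ∎

**Proof of Theorem 3.** It suffices to give a construction for each term, truncated at one, and then use the construction for the largest term. All odds below lie in $[0,2]$. In Steps 2 and 3, put $J=N-1$ and $\Lambda=\log(eJ)$, so that $\log N\le\Lambda\le3\log N$.

*Step 1: The terms without $N$.* Let $W=\xi_0$ be a uniform sign, and take $\eta=F=\frac12+\tau\xi_0$ with $\tau^2=2\gamma$. The class consists of $w_y^0=1$ and $w_y^1=1+s(y-\frac12)$, with $s\le1$. Proposition 1 gives Assumption 2.

The two laws have $D=s/8$ and $\kappa_{11}=s^2\gamma$. Lemma 4 applies with $s=\min\{1,(10n\gamma)^{-1/2}\}$.

For the term in $\rho$, take $s=\min\{1,\rho/\tau\}$. The odds $1+s(y-\eta)$ are within $\rho$ of $w^1$ and give the same observed distribution as $w^0$. Here $D\ge3s/32$.

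For the term in $\varepsilon$, take instead $\tau=0$ and $s=\min\{1,\sqrt{\varepsilon/\gamma}\}$. Every ensemble has $\delta_F=0$ and $\gamma|\delta|^2\le\varepsilon$, so (3) holds. The two observed distributions coincide, and $D=s/8$.

*Step 2: The term $\log N/(n\gamma)$.* Let $W=(\xi_0,\dots,\xi_J)$ consist of independent uniform signs. Put
$$\tau^2=4\gamma,\qquad F=\tfrac12+\tau\xi_0,\qquad t^2=\min\{1/16,\ \Lambda/(110n\gamma)\}.$$
Law $0$ has $\eta=F$ and $w_y^0=\frac12+y$. Law $j\ge1$ has
$$\eta=\tfrac12+\tau\xi_0(1+t\xi_j),\qquad w_y^j=1+\frac{y-1/2}{1+t\xi_j}.$$
With $\mathcal G=\sigma(\xi_1,\dots,\xi_J)$, the gain in Proposition 1 is $\tau^2$ under law $0$ and $\tau^2(1+2t\xi_j)$ under law $j$. Both are at least $2\gamma$.

Every law has $\bar w=1+\tau\xi_0$, so the observed distributions differ only among respondents. Consequently $\kappa_{ij}=0$ for $i\neq j$, and
$$\kappa_{jj}=\frac{\tau^2t^2}{2(1/4-\tau^2)}\le11\gamma t^2\le\frac\Lambda{10n}.$$
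Lemma 4 applies with $D=t^2/\{8(1-t^2)\}$.

*Step 3: The middle term.* If $k>\Lambda$, Step 1 dominates this term. If $\Lambda>n\gamma$, Step 2 gives a constant lower bound. So assume $k\le\Lambda\le n\gamma$, and set
$$d=4k,\qquad L=\min\{d,1/(768\gamma)\},\qquad\tau^2=48\gamma L,\qquad A=L+\log(e\Lambda/k).$$
Then $L\ge6$ and $\tau\le1/4$. Let $z$ have density proportional to $(1-z^2)^L$ on $(-1,1)$, and take $\eta=F=\frac12+\tau z$.

The transcript consists of $z$ and $\max\{J,d\}$ signs $\xi_j$, each of which carries a little information about $z$. The signs are generated in one of two regimes, chosen independently of $z$.

- In the main regime, which has probability $1-\zeta$, they are independent given $z$, with mean $\beta z$.
- In the rare regime, which has probability $\zeta$, a fair coin selects a common mean $\pm\beta_1$. Given the coin, the signs are independent of each other and of $z$.

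The rare regime prevents extreme patterns of signs from revealing $z$. The parameters are
$$\begin{aligned}
&\zeta=0,\quad\beta_1=\beta=L/(2d)&&\text{if }d<16A,\\
&\zeta=2e^{-2A},\quad\beta_1=2\sqrt{A/d},\quad\beta=L/(4d\beta_1)&&\text{if }d\ge16A.
\end{aligned}$$
In both cases,
$$\beta\le\beta_1\le\tfrac12,\qquad\frac{L^2}{64A}\le d\beta^2\le\frac L4,\qquad\zeta\beta_1^2\Lambda\le\tfrac12. \tag{16}$$
For the last inequality in the second case, note that $\zeta\beta_1^2\Lambda=2Ae^{-A}e^{-L-1}$.

We first verify Assumption 2. Condition on any $d$ signs, and let $T$ be their sum. Their log likelihood at common mean $x$ has derivative $(T-dx)/(1-x^2)$. Let $f(z)$ be this log likelihood at $x=\beta z$.

Suppose that $\beta|T|\le L/2$. By (16),
$$|f'|\le\tfrac43(\beta|T|+d\beta^2)\le L,\qquad|f''|\le4d\beta^2\le L.$$
Lemma 5 shows that the conditional variance of $z$ is at least $1/(12L)$ in the main regime. The same bound holds in the rare regime for every $T$, by taking $f=0$.

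Suppose instead that $\beta|T|>L/2$. This can occur only when $d\ge16A$, and then $|T|>2d\beta_1$ and $\beta\le\beta_1/2$. By symmetry take $T>0$. The log likelihood has derivative at least $d\beta_1$ on $[-\beta,\beta_1]$. The likelihood at $\beta_1$ therefore exceeds that at any $\beta z$ by a factor of at least $e^{d\beta_1^2/2}=2/\zeta$. So the rare regime has conditional probability at least $1/2$.

In either case, the law of total variance shows that the conditional variance of $z$ is at least $1/(24L)$. Since $F=\eta$, the gain in Proposition 1 is $\tau^2$ times this variance, which is at least $2\gamma$. Assumption 2 thus holds for any class whose members each depend on at most one sign.

Now put $t^2=\Lambda/(10n)$ and $s=t\beta/\tau$. Since $\Lambda\le n\gamma$, we have $t\le1/2$ and $s\le1$. Define
$$w_y^0=1,\qquad w_y^j=1+s(y-\tfrac12)-t\xi_j\quad(1\le j\le J).$$
These laws agree among respondents, and $\bar w^j=1-t(\xi_j-\beta z)$ has mean one. The variables $\xi_j-\beta z$ are orthogonal in the main regime. By (16),
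$$\kappa_{jj}\le\tfrac12t^2(1+\beta^2)\le\frac\Lambda{10n},\qquad\kappa_{ij}=\tfrac12t^2\zeta(\beta_1^2+\beta^2\mathbb Ez^2)\le\frac1{20n}\quad(i\ne j).$$
The target changes by
$$D=\frac s8-\frac{t\tau}2\mathbb E_\pi[z\xi_j]\ge\frac s8-\frac{s\tau^2}2\ge\frac s{16}.$$

It remains to bound $s^2=\Lambda\beta^2/(480n\gamma L)$ from below. If $L=d$, then $\beta=1/2$ and $s^2\ge c\Lambda/(kn\gamma)$. Otherwise $L=1/(768\gamma)$, and (16) gives
$$s^2\ge\frac{c\Lambda}{kn\gamma}\cdot\frac LA=\frac{c\Lambda}{kn\gamma\{1+768\gamma\log(e\Lambda/k)\}}.$$
Since $\log(e\Lambda/k)\le3+\log_+(k^{-1}\log N)$, Lemma 4 gives the middle term. ∎

**Proof of Corollary 2.** Sufficiency follows from Theorem 2. For necessity, the third term of Theorem 3 forces $\log N=O(\sqrt n)$. The middle term forces $x/(1+\gamma\log_+x)$ to be bounded at $x=k^{-1}\log N$, so $x$ is bounded. ∎

**Proof of Proposition 4.** Let $\pi$ be uniform on $\{0,1\}^p$. Let $\xi$ range over the sign functions that take opposite values on complementary strings. Put $\eta=\frac12+\xi(W)/4$, and use the two models $w_y^0=1$ and $w_y^1=\frac12+y$. Their targets are $1/2$ and $5/8$. Proposition 1 with $F=\eta$ gives (a).

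For (b), use the reference law under which $W$, $R$, and the observed outcome are independent and uniform. Under either model, the density of one observation is $1+u\,\xi(W)$, where $u$ depends only on the model and on $(R,RY)$.

Average the sample density over a uniformly random $\xi$. The result equals one whenever no two sampled transcripts are equal or complementary. This event has reference probability at least $1-n^2/2^p\ge3/4$, so the two averaged distributions are within total variation distance $1/4$. As in Lemma 4, the expected length averaged over $\xi$ is at least $\frac14\cdot\frac18$. Some $\xi$ therefore gives expected length at least $1/32$. ∎
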